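# Independent Learning in Markov Potential Games with Private Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for learning in constrained Markov potential games assume that every agent sees every cost, and that a constraint qualification holds uniformly over the feasible set. We remove the first assumption and determine the price of removing the second. Each constraint may be observed by an arbitrary subset of the agents, provided that these agents can enforce it by returning to their initial policies. For every such game and all but a $\delta$-fraction of the thresholds, our independent algorithm learns an exactly feasible $\epsilon$-Nash equilibrium from $\tilde{\mathcal O}(\epsilon^{-3}\,\mathrm{poly}(1/\delta))$ episodes. It needs no communication network, no shared randomness and no assumption on who influences whom. The exceptional thresholds cannot be avoided. Under strict feasibility alone, the worst-case sample complexity is $e^{(2+o(1))\Delta/\epsilon}$, where $\Delta$ is the range of the potential, and it is exponential in $1/\epsilon$ already for two agents.

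## 1 INTRODUCTION

Agents in a shared environment often have requirements of their own. A user of a wireless network needs her delay to stay below some level, and a robot has to limit the wear on its own hardware. Whether such a requirement is met depends on everyone's behavior, but typically only the agent concerned can measure it.

Constrained Markov Potential Games (CMPGs), introduced by Alatur et al. (2023), are a tractable model of coupled constraints. Jordan, Barakat and He (2024) showed that their Nash equilibria (NE) can be learned *independently*, with each agent seeing only the state and her own actions, rewards and costs. Their algorithm uses $\tilde{\mathcal O}(\epsilon^{-7})$ samples under a uniform Slater condition. It relies on all agents having the same cost and the same threshold, so that all can tell when the constraint is violated. Player-specific costs and private thresholds are left open in their Remark 1. This leads to the following question:

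> *Can independent learners reach a constrained NE when they **do not observe each other's constraints**, and is a constraint qualification needed for this?*

Our contributions are as follows:

- We design an independent algorithm for arbitrary costs, each observed by an arbitrary set of agents. Without any constraint qualification, it learns a constrained $\epsilon$-NE from $\tilde{\mathcal O}(\epsilon^{-3})$ episodes for all but a small fraction of thresholds (Theorem 1). If costs are private and no agent harms others by returning to her initial policy, this holds for every threshold (Theorem 2).
- We show that strict feasibility, which gives polynomial sample complexity for one agent, does not do so for two. We determine the exponential rate, including its constant (Theorem 3).
- We show that our one assumption cannot be replaced by those of Jordan et al. (2024). We also show that every efficient algorithm must make some agents respect constraints that they never observe (Theorem 4).

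**Table 1:** Guarantees for exactly feasible $\epsilon$-NE in CMPGs. Every row assumes a feasible start, and our first two rows use Assumption 1.

| | Costs seen by | Learner | Further conditions | Samples |
|---|---|---|---|---|
| Alatur et al. (2023) | all agents | centralized | playerwise Slater, generative model | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| Jordan et al. (2024) | all agents | independent | uniform Slater, finite mismatch | $\tilde{\mathcal O}(\epsilon^{-7})$ |
| Theorem 1 | any subsets | independent | none (most thresholds) | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| Theorem 2 | one agent each | independent | harmless fallback | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| Theorem 3 | all agents | centralized | none (all thresholds) | $e^{(2+o(1))\Delta/\epsilon}$ |

**Related Works.** Table 1 lists the closest results. We discuss them below, together with the ideas that we borrow.

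**Markov Potential Games and CMPGs.** Leonardos et al. (2022) and Ding et al. (2022) analyze independent policy gradient without constraints. Song et al. (2022) obtain $\tilde{\mathcal O}(\epsilon^{-3})$ by coordinate ascent, which Alatur et al. (2023) extend to CMPGs. Our improvement rounds follow these two works. Jordan and Kamgarpour (2025) give a barrier method with exact gradients, again for commonly observed constraints under a constraint qualification. Lu et al. (2021) allow agent-specific constraints but use a communication network. For a single agent with Slater margin $\zeta$, $\tilde{\mathcal O}(\epsilon^{-2}\zeta^{-2})$ samples suffice (Vaswani et al., 2022; Liu et al., 2026).

**Communication Through Play.** Encoding bits in actions is a known technique in multi-player bandits, where collisions provide a channel (Boursier and Perchet, 2019). Payoff-based dynamics such as those of Marden et al. (2014) assume *interdependence*, meaning that every proper subset of the players can always affect someone outside it. We assume neither.

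**Generic Thresholds.** Constraint qualifications hold for almost all right-hand sides of a semialgebraic program (Bolte et al., 2018), but this gives no useful rate here (Remark 2). Boob et al. (2022) use increasing constraint levels under a constraint qualification. We combine increasing levels with a counting argument in the spirit of Struwe's (1988) monotonicity trick.

## 2 PRELIMINARIES

We use the tabular model with random stopping of Jordan et al. (2024), extended to several constraints with separate observers. It consists of:

- A set $\mathcal S$ of $S$ states, an initial distribution $\mu$, and players $\mathcal N=[m]$. Player $i$ has an action set $\mathcal A_i$ of size at most $A_{\max}$, and $\mathcal A=\prod_i\mathcal A_i$.
- A transition kernel $P$. After each step the episode ends with probability $\kappa_{s,a}\ge\kappa>0$. We write $H=1/\kappa$.
- Rewards $r_i:\mathcal S\times\mathcal A\to[0,1]$, which the players maximize.
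- Costs $c_j:\mathcal S\times\mathcal A\to[0,1]$ for $j\in[k]$. Each has a threshold $\alpha_j\in[0,2H]$ and a nonempty set $O_j\subseteq\mathcal N$ of *observers*.

Costs are *common* if $O_j=\mathcal N$ for all $j$. They are *private* if $k=m$ and $O_j=\{j\}$. We call the $m+k$ rewards and costs *signals*. The only observer of $r_i$ is player $i$.

**Policies and Value Functions.** Let $\Pi^i$ be the set of stationary randomized policies of player $i$, and let $\Pi=\prod_i\Pi^i$. For a signal $u$, let $V_u(\pi)\in[0,H]$ be its expected sum over an episode. For fixed $\pi_{-i}$, the occupancy measures of player $i$ form a convex set (Altman, 1999). Hence for $p,p'\in\Pi^i$ and $\theta\in[0,1]$ there is $p''\in\Pi^i$ with

$$V_u(p'',\pi_{-i})=(1-\theta)V_u(p,\pi_{-i})+\theta V_u(p',\pi_{-i})\quad\text{for all }u.\tag{1}$$

**Constrained MPGs.** We assume a potential $\Phi:\Pi\to\mathbb R$ such that $V_{r_i}(p,\pi_{-i})-V_{r_i}(\pi)=\Phi(p,\pi_{-i})-\Phi(\pi)$ for all $i$, $\pi$ and $p\in\Pi^i$. Changing one player at a time shows that $\Delta:=\max\Phi-\min\Phi\le mH$. No structure is imposed on the costs.

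**Nash Equilibria.** A joint policy $\pi$ is *feasible* if $V_{c_j}(\pi)\le\alpha_j$ for all $j$. This is the feasible set proposed in Remark 1 of Jordan et al. (2024). A feasible $\pi$ is a *constrained $\epsilon$-NE* if $V_{r_i}(p,\pi_{-i})\le V_{r_i}(\pi)+\epsilon$ whenever $(p,\pi_{-i})$ is feasible.

**Independent Learning Protocol.** Player $i$ sees the states, her own actions and the signals that she observes. She knows her index, an initial policy $\pi_i^{(0)}$, the labels and thresholds of the costs she observes, and $m,k,S,A_{\max},H$. She does not know the sets $O_j$. Players cannot exchange messages and have no shared randomness. While learning they may use time-dependent policies. Sample complexity counts episodes. The notation $\tilde{\mathcal O}$ hides logarithms and polynomial factors in $m,k,S,A_{\max},H$.

## 3 INDEPENDENT ALGORITHM FOR PRIVATE CONSTRAINTS

Two natural approaches fail. The first lets each player optimize subject to the constraints she observes. One player's improvement can then force another to retreat, so the potential no longer measures progress. Theorem 4 shows that the equilibria this approach aims for take exponentially many samples to find.

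The second approach simulates a centralized algorithm by encoding messages in actions. But a player may be unable to affect anything that another player sees. Worse, an influence may exist only at one of exponentially many joint actions, so the players cannot determine in advance who influences whom.

Our algorithm, iProbeCMPG, looks only for the influences that matter. It solves the game as if the influences found so far were the only ones. If the result is not an equilibrium, the failure exhibits a new influence, which the players can then use as a channel.

**Probes.** A *probe* is a pair of joint policies that differ only in the component of one player $l$. If the value of a signal $u$ differs noticeably between the two, the observers of $u$ record the *mark* $(l,u)$. Every player remembers her own part of each probe, so the probe can be replayed at any time. By choosing which of her two policies to play, $l$ then sends a bit to the observers of $u$.

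**Blocks.** The marks define a directed graph on the players. Its strongly connected components are the *blocks*. Players within a block can exchange information. The blocks move one after another in topological order. Each computes an equilibrium among its own members, with a small safety margin.

**Audit.** A later block may spoil the equilibrium of an earlier one. To detect this, the players pass from the initial to the final joint policy one player at a time. At each step, every other player searches for the policy of her own under which that step matters most to her. The resulting pairs are tested as probes.

---

**Algorithm 1** iProbeCMPG: **i**ndependent **Probe**-based algorithm for **CMPG**s

1. **initialization:** no probes and no marks
2. **repeat** for $R$ phases:
3. &emsp; reset $\pi=\pi^{(0)}$; each player computes her block and its rank
4. &emsp; **for** $z=1,\dots,m^2$: the block of rank $z$, if any, updates its part of $\pi$
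5. &emsp; audit $\pi$ and record new marks
6. **output:** $\pi_i$ for $i\in\mathcal N$

---

Appendix A specifies every step.

**Remark 1.** The algorithm is independent in the informational sense of Section 2. Unlike the method of Jordan et al. (2024), it is not a simultaneous gradient dynamics: players take turns according to the episode count, and they relay what they learn. Constraints may be violated during learning, and we bound only the number of samples. Assigned indices are inessential. Each player can draw one from $[\lceil m^2/\delta\rceil]$, and unused indices act as players with a single action. This adds $\delta$ to the failure probability and costs a factor $\mathrm{poly}(m/\delta)$.

## 4 CONVERGENCE ANALYSIS AND SAMPLE COMPLEXITY

Our main assumption says that those who see a constraint are able to enforce it.

**Assumption 1.** For each $j$, the observers of $c_j$ know a number $\underline\alpha_j\in[0,H]$ such that $V_{c_j}(\pi)\le\underline\alpha_j$ whenever $\pi_i=\pi_i^{(0)}$ for all $i\in O_j$.

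We consider thresholds $\alpha\ge\underline\alpha$. Two special cases explain the assumption:

- For common costs, it asks only for a feasible initial policy.
- For private costs, it gives each player a fallback that meets her own constraint whatever the others do, such as not transmitting.

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon,\delta,\zeta\in(0,1)$. Fix any CMPG and draw $\alpha$ uniformly from $\underline\alpha+[0,\zeta)^k$. With probability at least $1-\delta$, iProbeCMPG outputs a constrained $\epsilon$-NE. The total sample complexity is $\tilde{\mathcal O}(\epsilon^{-3}\zeta^{-2}\delta^{-5})$.*

The randomness of $\alpha$ serves only to measure the exceptional thresholds. Apply the theorem with $\delta^2$ in place of $\delta$ and use Markov's inequality. Then every threshold vector outside a fixed set of relative volume $\delta$ has success probability at least $1-\delta$. No distribution mismatch coefficient appears.

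*Proof idea.* Each block raises its budgets in small equal steps and lets its members improve at each step. The potential permits only $\mathcal O(\Delta/\epsilon)$ improvements. So at most budgets nobody moves for several consecutive steps, which certifies an equilibrium with a margin. When all blocks have such a margin, either the final policy is a constrained $\epsilon$-NE or the audit finds a new mark. There are at most $m(m+k)$ marks.

The marks must not depend on the true thresholds, since they could otherwise steer a block to a subgame in which those thresholds are exceptional. All phases except the last therefore use simulated thresholds. ∎

**Remark 2.** Theorem 1 does not follow from a generic Slater condition. Take a one-step game with $m$ players and binary actions. Give cost $1$ to the joint actions of odd parity, and costs $0,2^{-m},2\cdot2^{-m},\dots$ to the others. For *every* $\alpha\in(0,1/2]$, some local minimizer of the cost is strictly feasible with slack at most $2^{-m}$.

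In congestion and interference problems, a player who withdraws does not hurt anyone else. This property removes the exceptional thresholds.

**Assumption 2.** Costs are private, and $V_{c_j}(\pi_i^{(0)},\pi_{-i})\le V_{c_j}(\pi)$ for all $\pi$ and all $i\ne j$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\epsilon,\delta,\zeta\in(0,1)$. For every $\alpha$ with $\alpha_j\ge\underline\alpha_j+\zeta$ for all $j$, iProbeCMPG outputs a constrained $\epsilon$-NE with probability at least $1-\delta$. The total sample complexity is $\tilde{\mathcal O}(\epsilon^{-3}\zeta^{-2}\delta^{-2})$.*

*Proof idea.* A block now creates its margin by mixing in a little of the fallback policies. This loses less potential than one improvement gains. The rest of the argument is unchanged. ∎

Both theorems are proved in Appendix B.

## 5 LOWER BOUNDS

A *centralized* learner controls all players and sees all signals. With exact values, it finds a constrained $\epsilon$-NE in $\mathcal O(\Delta/\epsilon)$ best responses from any feasible start (Alatur et al., 2023). With samples, the situation is very different.

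**Theorem 3.** *Consider CMPGs with common costs and a known policy $\pi^{(0)}$ with $V_{c_j}(\pi^{(0)})\le\alpha_j-\zeta$ for all $j$. Let $N$ be the number of episodes a centralized learner needs to output a constrained $\epsilon$-NE with probability $2/3$.*

*(a) For two players with at most $1/\epsilon$ actions each, $N\ge e^{\Omega(1/\epsilon)}$ as $\epsilon\to0$.*

*(b) For at most $\epsilon^{-5/4}$ players with two actions each and $\Delta=1/2$, $N\ge e^{(2-o(1))\Delta/\epsilon}$.*

*(c) In general, for known $\Delta$, $N\le e^{2\Delta/\epsilon}\,\mathrm{poly}(m,k,S,A_{\max},H,1/\zeta,1/\epsilon)$.*

*The lower bounds hold with identical rewards, one constraint, $S=3$, $H=1$ and $\zeta=10^{-7}$.*

*Proof idea.* We build games in which any policy whose slack is not exponentially small admits a profitable feasible deviation. An equilibrium must then lie exponentially close to the boundary of the feasible set without crossing it. For (c), we show that a gain of $\epsilon$ in potential need shrink the slack only by a factor of about $e$. ∎

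So Theorem 1 cannot hold for all thresholds. Its polynomial dependence on $1/\delta$ is also necessary (Remark 3).

Call a feasible policy a *selfish $\epsilon$-equilibrium* if no player gains more than $\epsilon$ by a deviation that satisfies the constraints *she observes*. For private costs this is the notion of Altman and Shwartz (2000).

**Theorem 4.** *The following hold for private costs.*

*(a) There is a two-player CMPG with identical linear costs, and a box of thresholds on which $\pi^{(0)}$ has slack at least $1/4$, with the following property. For $\alpha$ uniform on the box, every independent algorithm outputs a constrained $\epsilon$-NE with probability at most $4\epsilon$, however long it runs.*

*(b) There are constants $\epsilon,\zeta>0$ and one-step CMPGs with binary actions satisfying Assumption 1, with the following property. For every $\alpha\in\underline\alpha+[0,\zeta)^m$, a centralized learner needs $2^{\Omega(m)}$ episodes to find a selfish $\epsilon$-equilibrium with probability $2/3$. This holds even if the costs also admit a potential.*

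Linear constraints with a strictly feasible point satisfy the uniform Slater condition. Hence, by (a), the assumptions of Jordan et al. (2024) do not suffice for private thresholds. By (b), an efficient learner must sometimes have a player forgo a profitable deviation solely because of a constraint she never sees. The reduction encodes a fixed-point problem in the constraints, an idea that also appears in Bernasconi et al. (2024). Both theorems are proved in Appendix C.

## 6 CONCLUSION

Independent learners can reach a constrained NE without seeing each other's constraints, as long as the observers of each constraint can enforce it. A constraint qualification is unnecessary for most thresholds, while in the worst case its absence costs a factor exponential in $1/\epsilon$. Our exponential examples have at least two observers per constraint. We do not know whether Theorem 2 remains true without Assumption 2. It would also be valuable to reduce the polynomial factors, which we have not optimized.

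# Supplementary Materials

## A iProbeCMPG: FULL ALGORITHM

**Notation.** Put $W_{r_i}=V_{r_i}$, $W_{c_j}=V_{c_j}-\underline\alpha_j$ and $\beta_j=\alpha_j-\underline\alpha_j$. Constraint $j$ then reads $W_{c_j}\le\beta_j$. Assumption 1 says that $W_{c_j}\le0$ when the observers of $c_j$ play their initial policies. A margin $h\le\epsilon/4$ is chosen in Section A.3. We set

$$\rho=\frac h{10m},\qquad \rho_0=\frac{\rho}{4SA_{\max}},\qquad K=m(m+k),\qquad R=\left\lceil\frac{3K^3}\delta\right\rceil.$$

Every step takes a predetermined number of episodes, whether or not anyone has something to do in it. All players therefore know the current step. Ties are broken by fixed measurable rules.

### A.1 Measurements, Probes and Pooling

To *measure* a joint policy, the players execute it for $\tilde{\mathcal O}(\rho_0^{-2})$ episodes. Each observer of a signal averages its episode sums, clips the average to $[0,H]$ and rounds it to the nearest multiple of $\rho_0$. All observers of a signal obtain the same number. The measurement is *accurate* if all these numbers are within $\rho_0$ of the true values.

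A *probe* with sender $l$ is a pair $(\sigma^0,\sigma^1)$ of joint policies with $\sigma^0_{-l}=\sigma^1_{-l}$. Each player stores her own components. To *test* the probe, the players measure both policies. If the two measurements of a signal $u$ differ by more than $4\rho$, the observers of $u$ record the mark $(l,u)$, together with the probe and the two measurements. Marks take effect in the next phase.

To *broadcast* a bit $e$ from player $l$, the players measure $\sigma^e$ for every probe with sender $l$ from earlier phases. Only $l$ needs to know $e$. A holder of a mark $(l,u)$ decodes $e$ as the index of the recorded measurement that is nearer to the new one. These episodes are used only for decoding.

Draw an edge $l\to i$ if $i$ holds a mark $(l,u)$. The *ancestors* of $i$ are the players with a directed path to $i$, including $i$ herself. To *pool* messages of a fixed length, the players run $m$ rounds. In each round every player in turn broadcasts a table of the messages she knows, with blanks for the others. If decoding is correct, each player learns the messages of exactly her ancestors.

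### A.2 Blocks and Surveys

At the start of a phase the players pool the marks they hold. Each then knows all edges into her ancestors. She can thus compute her block $C$, its number of ancestors $a(C)$, its *rank* $z(C)$ and its set of constraints $J(C)$:

$$z(C)=m\,(a(C)-1)+\min C,\qquad J(C)=\{j:\ (l,c_j)\text{ is a mark for some }l\in C\cap O_j\}.$$

Different blocks have different ranks in $[m^2]$. For $i\in C$, put $z(i)=z(C)$ and $U_i=\{r_i\}\cup\{c_j:j\in J(C)\}$.

A *survey of $\pi$ by player $i$* estimates $W_u(\cdot,\pi_{-i})$ for all $u\in U_i$. It relies on the following result.

**Fact 1** (Jin et al., 2020, Theorem 3.3 and Lemma 3.6). *Consider an unknown episodic MDP with $S'$ states, $A'$ actions, horizon $H'$ and a fixed initial state, and let $\rho',\delta'\in(0,1)$. From $\rho'^{-2}\,\mathrm{poly}(S',A',H',\log\frac1{\rho'\delta'})$ episodes one can compute a transition model with the following property. With probability $1-\delta'$, for every reward function with values in $[0,1]$ and every Markov policy, the value in the model is within $\rho'$ of the true value.*

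Let $q^p\in\mathbb R^{\mathcal S\times\mathcal A_i}$ be the occupancy measure of $p\in\Pi^i$ against $\pi_{-i}$. The survey has three steps.

1. **Exploration.** The others play $\pi_{-i}$. Player $i$ applies Fact 1 with $\rho'=\rho_0/2$ to the MDP she faces. She adds a dummy initial state and an absorbing state, and truncates after $\lceil H\log(2H/\rho_0)\rceil$ real steps. Truncation loses occupancy mass at most $\rho_0/2$. The model yields vectors $\hat q^p$ that are continuous in $p$. The exploration is *accurate* if $|\langle w,\hat q^p-q^p\rangle|\le\rho_0$ for all $p$ and all $w\in[0,1]^{\mathcal S\times\mathcal A_i}$.
2. **Spanner.** She chooses $p^1,\dots,p^d$, with $d\le SA_{\max}$, such that $\hat q^p=\sum_e\lambda_e(p)\hat q^{p^e}$ and $|\lambda_e(p)|\le1$ for all $p$. By Cramer's rule, any basis of maximal volume among the $\hat q^p$ has this property (Awerbuch and Kleinberg, 2008).
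3. **Evaluation.** The players measure each $(p^e,\pi_{-i})$. They pool the results $\hat v_{u,e}$ and the numbers $\underline\alpha_j$ rounded to multiples of $\rho_0$. Player $i$ sets $\hat W_u(p)=\sum_e\lambda_e(p)\hat v_{u,e}$, minus the rounded $\underline\alpha_j$ if $u=c_j$.

### A.3 Block Routines

An *improvement round* of block $C$ with caps $(y_j)_{j\in J(C)}$ proceeds as follows. Each $i\in C$ in turn surveys the current policy. She switches to some $p$ satisfying

$$\hat W_{r_i}(p)\ge\hat W_{r_i}(\pi_i)+\epsilon/3\quad\text{and}\quad\hat W_{c_j}(p)\le y_j+\rho\ \text{ for all }j\in J(C),$$

if there is one. The round is *quiet* if nobody switches.

**Sweep (for Theorem 1).** Let $Q=1+16mH/\epsilon$, $T=\lceil6(m+k)Q/\delta\rceil$ and $h=\zeta/T$.

1. The block pools integers $n_j\in\{0,\dots,T-1\}$ for $j\in J(C)$. In the last phase $n_j=\lfloor\beta_j/h\rfloor$. In earlier phases, player $\min C$ draws them independently and uniformly.
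2. It sets $\tau=\min_jn_j$ and $\nu_j=n_j-\tau$. If $J(C)=\emptyset$, player $\min C$ instead draws $\tau$ uniformly from $\{0,\dots,T-1\}$ and pools it.
3. It runs improvement rounds $t=0,\dots,T+1$ with caps $y_j=h(\nu_j+t)$.
4. Its members return to the policies they had at the start of round $\tau$.

**Retreat (for Theorem 2).** From the outset, replace $\underline\alpha_j$ by $\alpha_j-\zeta$, so that $\beta_j=\zeta$. Let $h=\epsilon\zeta/(40mH)$ and $\theta=4h/\zeta$. The block repeats the following at most $\lfloor8mH/\epsilon\rfloor+1$ times.

1. Each $i\in J(C)\subseteq C$ in turn surveys the current policy and switches to some $p$ with $|\hat W_u(p)-(1-\theta)\hat W_u(\pi_i)-\theta\hat W_u(\pi_i^{(0)})|\le2\rho$ for all $u\in U_i$.
2. The block runs an improvement round with caps $\zeta+h$, pools whether anyone switched, and stops if the round was quiet.

### A.4 Audit

Let $\pi$ be the joint policy after all blocks have moved. The audit tests two families of probes.

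**First family.** Order the pairs $(z,l)\in[m^2]\times[m]$ lexicographically. In the joint policy $\sigma^{z,l}$, player $i$ uses $\pi_i$ if $(z(i),i)\le(z,l)$, and $\pi_i^{(0)}$ otherwise. Let $\sigma$ be its predecessor, which is $\pi^{(0)}$ for the first pair. The two differ at most in component $l$.

For every $(z,l)$ and every $i\ne l$, player $i$ surveys $\sigma$ and $\sigma^{z,l}$, obtaining $\hat W$ and $\hat W'$. She picks

$$p^*\in\arg\max_{p\in\Pi^i}\ \max_{u\in U_i}|\hat W_u(p)-\hat W'_u(p)|.$$

The players then test the probe $\big((p^*,\sigma_{-i}),(p^*,\sigma^{z,l}_{-i})\big)$ with sender $l$.

**Second family.** For $j\in[k]$ and $0\le l\le m$, obtain $\chi^{j,l}$ from $\pi$ by returning the players in $O_j\cap[l]$ to their initial policies. For every $j$ and $l\ge1$, the players test $(\chi^{j,l-1},\chi^{j,l})$ with sender $l$.

## B PROOFS FOR SECTION 4

### B.1 Guarantees for the Subroutines

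The schedule contains polynomially many measurements and explorations. An episode sum is at most the episode length, which has a geometric tail. By Bernstein's inequality, Fact 1 and a union bound, all measurements and explorations are accurate with probability at least $1-\delta/3$ when each uses $\tilde{\mathcal O}(\rho^{-2})$ episodes.

Define the *ideal run* by replacing each inaccurate measurement with the rounded true values, and each inaccurate exploration with the true occupancy measures. It coincides with the real run with probability at least $1-\delta/3$. All lemmas in this appendix concern the ideal run.

**Lemma 1.**

1. *Every broadcast is decoded correctly. If a test does not mark $(l,u)$, then $|W_u(\sigma^0)-W_u(\sigma^1)|\le6\rho$.*
2. *Every survey satisfies $|\hat W_u(p)-W_u(p,\pi_{-i})|\le\rho$ for all $p\in\Pi^i$ and $u\in U_i$.*
3. *Each switch in an improvement round raises $\Phi$ by at least $\epsilon/4$ and leaves $W_{c_j}\le y_j+2\rho$ for $j\in J(C)$. After a quiet round, no $i\in C$ gains more than $\epsilon/2$ by a deviation with $W_{c_j}\le y_j$ for all $j\in J(C)$.*

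*Proof.* A new measurement of $\sigma^e$ is within $2\rho$ of the recorded one, and the two recorded ones are more than $4\rho$ apart. So decoding is correct. If the test gives no mark, the measurements differ by at most $4\rho$, so the values differ by at most $6\rho$.

For item 2, each $u\in U_i$ has an observer in the block of $i$, so its measurements reach $i$. Moreover $V_u(p,\pi_{-i})=\langle w,q^p\rangle$, where $w(s,a_i)\in[0,1]$ is the mean of $u$ under $\pi_{-i}$. Replacing $q$ by $\hat q$ at $p$ and at each $p^e$ costs $(d+1)\rho_0$. The measurements add $d\rho_0$, and rounding $\underline\alpha_j$ adds $\rho_0$. The total is at most $4SA_{\max}\rho_0=\rho$.

Item 3 follows from item 2, the potential property and $2\rho\le\epsilon/12$. ∎

**Lemma 2.** *Let $C$ be a block.*

1. *If $i\in C$, $u\in U_i$ and $z(l)>z(C)$, then $(l,u)$ is not a mark at the start of the phase.*
2. *If $j\in J(C)$, every observer of $c_j$ has rank at least $z(C)$. Consequently the sets $J(C)$ are disjoint, and $W_{c_j}\le0$ when $C$ starts to move.*

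*Proof.* An ancestor of $C$ outside $C$ has strictly fewer ancestors than $C$, and so has smaller rank. Hence rank does not decrease along edges.

In item 1, the mark would give an edge from $l$ to an observer of $u$ in $C$, which is impossible. In item 2, some $l\in C$ has an edge to every observer of $c_j$, which proves the first claim. If also $j\in J(C')$, then both $C$ and $C'$ contain an observer, so their ranks are equal. Finally, no observer has moved before $C$ does, so Assumption 1 applies. ∎

### B.2 An Equilibrium or a New Mark

Let $\pi^C$ be the joint policy just after block $C$ has moved. Call it *robust* if both of the following hold:

- $W_{c_j}(\pi^C)\le\beta_j-h$ for all $j\in J(C)$.
- No $i\in C$ gains more than $\epsilon/2$ by a deviation from $\pi^C$ with $W_{c_j}\le\beta_j+h$ for all $j\in J(C)$.

**Lemma 3.** *Suppose that $\beta_j\ge h$ for all $j$. If, in some phase, every $\pi^C$ is robust and the audit finds no new mark, then the final policy $\pi$ of that phase is a constrained $\epsilon$-NE.*

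*Proof.* We divide the proof into three steps.

**Step 1: Later blocks have little effect.** Fix a block $C$ and $i\in C$. We claim that

$$|W_u(p,\pi_{-i})-W_u(p,\pi^C_{-i})|\le h\quad\text{for all }p\in\Pi^i\text{ and }u\in U_i.\tag{2}$$

The first family leads from $\pi^C=\sigma^{z(C),m}$ to $\pi$. At most $m$ of its steps change the policy, and each of these has a sender $l$ with $z(l)>z(C)$. In particular $l\ne i$.

Consider such a step. By Lemma 2, a mark $(l,u)$ with $u\in U_i$ would be new, so the test produces none. By Lemma 1, the step therefore changes $W_u(p^*,\cdot)$ by at most $6\rho$ for each $u\in U_i$. The estimated change at $p^*$ is then at most $8\rho$. Since $p^*$ is a maximizer, the estimated change is at most $8\rho$ at every $p$. So the true change is at most $10\rho=h/m$ at every $p$. Summing over the steps proves (2).

**Step 2: Feasibility.** If $j\in J(C)$, robustness and (2) with $p=\pi_i$ give $W_{c_j}(\pi)\le\beta_j$.

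Suppose instead that $j$ belongs to no $J(C)$. Then no mark $(l,c_j)$ with $l\in O_j$ exists, and none is found. So each step from $\chi^{j,0}=\pi$ to $\chi^{j,m}$ changes $W_{c_j}$ by at most $6\rho$. By Assumption 1, $W_{c_j}(\chi^{j,m})\le0$. Hence $W_{c_j}(\pi)\le6m\rho\le h\le\beta_j$.

**Step 3: No profitable deviation.** Let $i\in C$ and let $(p,\pi_{-i})$ be feasible. By (2), $W_{c_j}(p,\pi^C_{-i})\le\beta_j+h$ for $j\in J(C)$. By robustness, $p$ gains at most $\epsilon/2$ at $\pi^C$. By (2) again, it gains at most $\epsilon/2+2h\le\epsilon$ at $\pi$. ∎

The players cannot agree on which phases found no new mark, because some of them may hear from nobody. The next lemma shows that they can use the last phase.

**Lemma 4.** *If a time-homogeneous Markov chain $(M_t)_{t\ge0}$ on a finite set changes state at most $K$ times, then $\mathbb P(M_R\ne M_{R-1})\le K^3/R$.*

*Proof.* Condition on the sequence of states visited. The holding times $G_1,G_2,\dots$ that end in a change are then independent and geometric. A change at time $R$ means that $G_1+\dots+G_a=R$ for some $a\le K$. In that case $G_b\ge R/K$ for some $b\le a$.

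Fix $(a,b)$ and all holding times other than $G_b$. The event then requires $G_b$ to equal one particular integer $g\ge R/K$. A geometric mass function is nonincreasing, so $\mathbb P(G_b=g)\le1/g\le K/R$. There are at most $K^2$ pairs $(a,b)$. ∎

### B.3 Proof of Theorem 1

Note that $h=\zeta/T\le\epsilon/4$, as required. The first $R-1$ phases do not use $\alpha$. In the last phase, the integers $\lfloor\beta_j/h\rfloor$ are therefore uniform, mutually independent and independent of the past, exactly like the simulated ones.

**Step 1: New marks are unlikely.** Let $M_t$ be the set of marks after phase $t$. Each phase restarts from $\pi^{(0)}$ with fresh episodes and fresh integers $n_j$. Old probes serve only to deliver messages, and $M_{t-1}$ determines which messages are delivered. So $(M_t)$ is a time-homogeneous Markov chain. It is increasing and has at most $K$ elements. By Lemma 4, the last phase finds a new mark with probability at most $\delta/3$.

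**Step 2: Most indices give robustness.** Fix a block $C$ in the last phase, and write $J=J(C)$. At the start of round $t$ of its sweep,

$$W_{c_j}\le h(\nu_j+t)\quad\text{for all }j\in J.$$

This holds at $t=0$ by Lemma 2, and it is preserved by Lemma 1 because $2\rho\le h$.

Call an index $t\in\{0,\dots,T-1\}$ *good* if $t\ge1$ and the rounds $t-1,t,t+1,t+2$ are all quiet. Suppose $\tau$ is good. Then $\pi^C$ is the policy at the start of round $\tau-1$, so $W_{c_j}(\pi^C)\le h(n_j-1)\le\beta_j-h$. It is also the policy throughout the quiet round $\tau+2$, whose caps are $h(n_j+2)\ge\beta_j+h$. By Lemma 1, $\pi^C$ is robust.

Every switch raises $\Phi$ by at least $\epsilon/4$, so at most $4mH/\epsilon$ rounds are not quiet. Hence at most $Q$ indices are not good.

**Step 3: The true index is likely to be good.** Condition on $M_{R-1}$ and on the policy from which $C$ starts. The sets $J(C')$ are disjoint, so $(n_j)_{j\in J}$ is still uniform. The law of the $T+2$ rounds depends on this vector only through $\nu$.

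If $J\ne\emptyset$, the vector $\nu$ has a zero coordinate, so it takes at most $|J|T^{|J|-1}$ values. For each value, the expected number of indices that are not good is at most $Q$. Each admissible pair $(\nu,\tau)$ has probability $T^{-|J|}$. Thus $\tau$ fails to be good with probability at most $|J|Q/T$. If $J=\emptyset$, this probability is at most $Q/T$.

Summing over blocks gives at most $(m+k)Q/T$. Also, some $\beta_j$ is below $h$ with probability at most $k/T$. Together these are at most $\delta/3$.

**Step 4: Conclusion.** By Lemma 3, the ideal run fails with probability at most $2\delta/3$. So the real run fails with probability at most $\delta$.

At most $R(m^4+km)$ probes are stored. One pooling, and hence one survey, therefore takes $\tilde{\mathcal O}(R\rho^{-2})$ episodes. There are $\tilde{\mathcal O}(RT)$ surveys, poolings and tests. The total is $\tilde{\mathcal O}(R^2T^3\zeta^{-2})=\tilde{\mathcal O}(\epsilon^{-3}\zeta^{-2}\delta^{-5})$. ∎

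### B.4 Proof of Theorem 2

We show that the retreat routine always ends at a robust policy. We maintain that $W_{c_j}\le\zeta+2h$ for all $j\in J(C)$ at the start of each repetition. This holds initially by Lemma 2.

In step 1, a suitable $p$ exists by (1) and Lemma 1. Its true values are within $4\rho$ of those of the mixture in (1). The switch of player $i$ therefore has three effects:

- By Assumption 1, it replaces $W_{c_i}$ by at most $(1-\theta)W_{c_i}+4\rho$.
- By Assumption 2, it raises each other $W_{c_j}$, $j\in J(C)$, by at most $4\rho$.
- It lowers $\Phi$ by at most $\theta H+4\rho$.

After step 1 we thus have

$$W_{c_j}\le(1-\theta)(\zeta+2h)+4m\rho\le\zeta-h\quad\text{for all }j\in J(C),$$

and $\Phi$ has fallen by at most $\epsilon/10+h\le\epsilon/8$.

If the round in step 2 is quiet, the policy is robust. Otherwise Lemma 1 shows that the invariant is restored and that the whole repetition raises $\Phi$ by at least $\epsilon/8$. This can happen at most $8mH/\epsilon$ times, so a quiet round occurs.

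All phases now follow the same rule, so Lemma 4 applies as before. Lemma 3 then gives success probability at least $1-\delta$. There are $\tilde{\mathcal O}(R/\epsilon)$ surveys, poolings and tests, each of $\tilde{\mathcal O}(R\epsilon^{-2}\zeta^{-2})$ episodes. ∎

## C PROOFS FOR SECTION 5

### C.1 From Small Slack to Sample Complexity

Functions of joint actions are extended to mixed profiles by taking expectations.

**Lemma 5.** *Let $\phi:\mathcal A\to[0,1]$, $g:\mathcal A\to[-1,1]$ and $\eta\in(0,1/2]$. Suppose that every mixed profile $x$ with $g(x)\ge\eta$ has a unilateral deviation $x'$ with*

$$g(x')\ge0\quad\text{and}\quad\phi(x')>\phi(x)+2\epsilon.\tag{3}$$

*Then there are two CMPGs, differing only in $\mu$, with the following property. For every $\alpha\in[\frac12,\frac12+\frac\eta4]$, a learner whose two failure probabilities sum to at most $2/3$ uses at least $1/(9\eta^2)$ episodes.*

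*Proof.* Episodes last one step. In the game $\mathcal G_\theta$, the states $\mathsf{play},0,1$ have initial probabilities $\frac12,\frac14-\theta,\frac14+\theta$. In state $\mathsf{play}$ the common reward is $\phi(a)$ and the cost is $(1-g(a))/2$. In state $s\in\{0,1\}$ the reward is $0$ and the cost is $s$. If $x$ is the profile used in state $\mathsf{play}$, then

$$\Phi=\frac{\phi(x)}2,\qquad V_c=\frac12-\frac{g(x)}4+\theta.$$

Compare $\theta=0$ with $\theta=\eta/2$. A policy that is feasible in $\mathcal G_{\eta/2}$ has $g(x)\ge\eta$, so by (3) it is not a constrained $\epsilon$-NE of $\mathcal G_0$. The two laws of the output are therefore at total variation distance at least $1/3$.

Only the initial states carry information about $\theta$. Their KL divergence is at most their $\chi^2$ divergence, which is $8(\eta/2)^2=2\eta^2$ per episode. For $N$ episodes, Pinsker's inequality gives $1/3\le\sqrt{N\eta^2}$. ∎

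In both constructions below, some joint action has $g\ge10^{-6}$. For $\alpha=1/2$ and small $\eta$, it has slack at least $10^{-7}$ in both games, and we take it as $\pi^{(0)}$.

### C.2 Proof of Theorem 3(a)

Let $b=10^{-3}$, $n=\lfloor1/(8\epsilon)\rfloor$ and $L=nb/16$. Take $\epsilon$ small enough that $L\ge3$. Both players have the actions $e^{-tb/16}$ for $t=0,\dots,n$, which lie in $[e^{-L},1]$. Define

$$g(u,v)=b^2uv-(u-v)^2,\qquad F(u,v)=\log u+\log v-3\log(u+v).$$

Then $g\in[-1,1]$, $g(1,1)=b^2$ and $F\in[-2L,L]$. Put $\phi=(F+2L)/(3L)$ and $\eta=4b^2e^{-2L}$. We verify (3).

Let $U,V$ be independent random actions with $\mathbb Eg(U,V)\ge\eta$, and let $s=(\mathbb EU+\mathbb EV)/2$. Since $\mathbb Eg\le b^2s^2$, we have $s\ge2e^{-L}$. Let $X=U/s$ and $Y=V/s$ have means $\bar x,\bar y$ and variances $\sigma_X^2,\sigma_Y^2$. Then $\bar x+\bar y=2$, and $\mathbb Eg\ge0$ gives

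$$(\bar x-\bar y)^2+\sigma_X^2+\sigma_Y^2\le b^2\bar x\bar y\le b^2.\tag{4}$$

**Step 1: A feasible deviation.** We choose an interval $I$ of length $b/8$, using the symmetry between the players.

- If $|\bar x-\bar y|\ge b/4$, name the players so that $\bar x>\bar y$, and let $I=[\bar y-b/8,\ \bar y]$.
- Otherwise, name them so that $\sigma_Y^2\le b^2/2$, and let $I=[\bar y-5b/8,\ \bar y-b/2]$.

In both cases (4) shows that every $z\in I$ satisfies

$$\frac b4\le\bar x-z\le\frac{9b}8,\qquad(z-\bar y)^2+\sigma_Y^2\le\frac{61}{64}b^2,\qquad z\ge1-2b.$$

Since $s\bar x\le1$ and $s\ge2e^{-L}$, the interval $sI$ lies in $[e^{-L},1]$. Its logarithmic length is at least $b/16$, so it contains an action $sz$. As $z\bar y\ge(1-2b)^2\ge61/64$,

$$\mathbb Eg(sz,V)=s^2\big(b^2z\bar y-(z-\bar y)^2-\sigma_Y^2\big)\ge0.$$

**Step 2: The deviation is profitable.** Let $f(w)=\log w-3\,\mathbb E\log(w+Y)$. Playing $sz$ raises $\mathbb EF$ by $f(z)-\mathbb Ef(X)$. Jensen's inequality and $z+\bar y\le2$ give

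$$f'(z)\le\frac1z-\frac3{z+\bar y}\le-\frac25.$$

Chebyshev's inequality and (4) give $\mathbb P(Y<1/2)\le1/3$. Hence, for all $w>0$,

$$f''(w)\le-w^{-2}+3\,\mathbb P(Y<1/2)\,w^{-2}+12\le12.$$

Moreover $\mathbb E(X-z)^2\le b^2+(9b/8)^2\le3b^2$. By Taylor's theorem,

$$f(z)-\mathbb Ef(X)\ge\frac25\cdot\frac b4-18b^2\ge\frac b{20}.$$

So $\phi$ increases by at least $b/(60L)$, which exceeds $2\epsilon$ because $L\le b/(128\epsilon)$. This proves (3). Since $\eta=e^{-\Omega(1/\epsilon)}$, Lemma 5 completes the proof. ∎

**Remark 3.** Property (3) persists when $\eta$ is increased. Suppose a learner has the guarantee of Theorem 1 for $\underline\alpha=1/2$ and $\zeta=1/4$, and take $\eta=3\delta$. The interval in Lemma 5 is a $3\delta$-fraction of the box. At some threshold in it, the two failure probabilities therefore sum to at most $2/3$. So the learner needs $1/(81\delta^2)$ episodes, for all $\delta$ between $e^{-\Omega(1/\epsilon)}$ and a small constant.

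### C.3 Proof of Theorem 3(b)

Let $\omega=\epsilon^{1/4}$, $n=\lfloor(1-2\omega)/(2\epsilon)\rfloor$ and $m=\lceil n/\omega\rceil$. For $a\in\{0,1\}^m$ put

$$g(a)=\mathbf 1\{a=0\},\qquad\phi(a)=\min\Big\{1,\ \frac1n\sum_ia_i\Big\},\qquad\eta=e^{-(1-\omega)n}.$$

Let $x_i=\mathbb P(a_i=1)$, and suppose that $g(x)=\prod_i(1-x_i)\ge\eta$. Then $\sum_ix_i\le(1-\omega)n$, so some player $i$ has $x_i\le\omega$. The sum $Z=\sum_{l\ne i}a_l$ has mean at most $(1-\omega)n$ and variance at most $n$. Hence $\mathbb P(Z\ge n)\le1/(\omega^2n)\le\omega$ for small $\epsilon$.

Switching to $a_i=1$ keeps $g\ge0$ and raises $\phi$ by

$$\frac{(1-x_i)\,\mathbb P(Z<n)}n\ge\frac{(1-\omega)^2}n>2\epsilon.$$

Lemma 5 gives $N\ge e^{2(1-\omega)n}/9$. Here $\Delta=1/2$ and $n=(1-o(1))\Delta/\epsilon$. ∎

### C.4 Proof of Theorem 3(c)

We may assume $\Delta>0$. Put $\theta=\min\{1/4,\epsilon/\Delta\}$ and

$$T=\Big\lfloor\frac\Delta{\theta(1-\theta)\epsilon}\Big\rfloor+1,\qquad s_t=\zeta(1-\theta-\theta^2)^t,\qquad\rho=\frac{\theta^2}4\min\{s_T,\epsilon\}.$$

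The learner starts at $\pi^{(0)}$ and keeps all slacks at least $s_t$ after $t$ moves. It surveys the current policy for every player with accuracy $\rho$, which needs no pooling. It then looks for a unilateral deviation whose estimated slacks are at least $s_{t+1}+\rho$ and whose estimated gain is at least $\theta\epsilon-2\rho$. It makes such a move if one exists, and otherwise stops.

Suppose all surveys are accurate. A move preserves the invariant and raises $\Phi$ by at least $\theta(1-\theta)\epsilon$. So the learner stops after some $t<T$ moves.

Suppose a feasible deviation then gained more than $\epsilon$. Mixing it in with weight $\theta$, as in (1), would gain more than $\theta\epsilon$ and leave slacks of at least $(1-\theta)s_t\ge s_{t+1}+2\rho$. The learner would have moved. So the output is a constrained $\epsilon$-NE.

Finally, $\log(\zeta/s_T)\le(1+\mathcal O(\theta))\Delta/\epsilon+\mathcal O(1)\le\Delta/\epsilon+\mathcal O(1)$. There are at most $mT$ surveys of $\tilde{\mathcal O}(\rho^{-2})$ episodes each, which gives the bound. ∎

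### C.5 Proof of Theorem 4

**(a)** There is one state, and episodes last one step. Player 1 chooses $a\in\{0,1\}$, with initial policy $a=0$. Player 2 has a single action. Both rewards and both costs equal $a$. Let $\alpha$ be uniform on $[\frac12,\frac34)\times[\frac14,\frac12)$.

A policy is a constrained $\epsilon$-NE exactly when $\mathbb P(a=1)\in[\alpha_2-\epsilon,\alpha_2]$. Nothing that player 1 sees depends on $\alpha_2$. Her output therefore lies in this interval with probability at most $4\epsilon$.

**(b)** We use the following result.

**Fact 2** (Rubinstein, 2016, Corollary 1.9). *There is $\epsilon_*\in(0,1)$ such that any randomized algorithm for finding an $\epsilon_*$-approximate NE of an $n$-player game with binary actions and payoffs in $[0,1]$ makes $2^{\Omega(n)}$ payoff queries.*

Given such a game with payoffs $u_i$, let $d_i(a_{-i})=u_i(1,a_{-i})-u_i(0,a_{-i})$ and $\omega=\epsilon_*/2$. We build a one-step CMPG with $m=2n$ players, who choose bits $y_i$ and $z_i$ for $i\in[n]$. Each player's reward is her own bit. With $a_i=1-z_i$, the private costs are

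$$c_{y_i}=\frac12+\frac\omega2\big(y_i-1-d_i(a_{-i})\big),\qquad c_{z_i}=\frac12+\frac12\big(\omega z_i-1+y_i\big).$$

They lie in $[0,1]$. The sum of all bits is a potential for the rewards, and $\omega/2$ times this sum is a potential for the costs. A player who chooses $0$ has cost at most $1/2$, so Assumption 1 holds with $\underline\alpha_j=1/2$.

Take $\zeta=\omega^2/2$ and $\epsilon=\omega^2$, and denote expectations by bars. For some $e_i,e_i'\in[0,\omega)$ determined by $\alpha$, the constraints read

$$\bar y_i\le1+\bar d_i+e_i,\qquad\bar z_i\le(1-\bar y_i)/\omega+e_i'.$$

In a selfish $\epsilon$-equilibrium, each left side is within $\omega^2$ of the minimum of $1$ and its right side. We bound the regret of player $i$ in the original game when each $a_l$ equals $1$ with probability $1-\bar z_l$.

- If $\bar d_i\ge0$, then $\bar y_i\ge1-\omega^2$, so $\bar z_i\le2\omega$. The regret is $\bar z_i\bar d_i\le2\omega$.
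- If $\bar d_i\le-2\omega$, then $1-\bar y_i\ge\omega$, so $\bar z_i\ge1-\omega^2$. The regret is $(1-\bar z_i)|\bar d_i|\le\omega^2$.
- Otherwise the regret is at most $|\bar d_i|\le2\omega$.

This is an $\epsilon_*$-approximate NE. One episode can be simulated with $2n$ payoff queries, so Fact 2 gives the claim. ∎
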